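# The cost of discrete rebalancing in the quantile hedging problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quantile hedging when the portfolio is rebalanced on a uniform grid of mesh $h$ and is liquidated if wealth reaches zero. The market is a complete diffusion model with $d$ assets, zero interest rate and smooth bounded coefficients. The volatility is nondegenerate and the market price of risk is bounded away from zero.

Consider a smooth bounded payoff that is bounded away from zero, and a success level at which the deflated payoff has a finite positive density. We prove that its price exceeds the Föllmer–Leukert price by
$$(\kappa+o(1))\sqrt{h/\log(1/h)}.$$
The constant $\kappa$ is given by a one-dimensional martingale problem. It is positive unless the gamma of the payoff vanishes almost surely on the success set.

For the Black–Scholes put with positive drift, we prove that the same order is exact at every success level strictly between the probability that the put expires worthless and one. We do not identify a constant in that case.

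## 1 Introduction

A seller who cannot afford to replicate a claim $g(X_T)$ may settle for covering it with probability $p$. The least capital $V(p)$ that permits this with nonnegative wealth is the quantile hedging price of Föllmer and Leukert [10]. In a complete market with pricing kernel $Z$, set $H=Z_Tg(X_T)$. If $\mathbb P(H<q)=p$, the Neyman–Pearson lemma gives
$$V(p)=\mathbb E^{\mathbb P}[H\mathbf 1_{\{H<q\}}].\tag{1.1}$$
The optimal hedge replicates $g(X_T)\mathbf 1_{\{H<q\}}$ by continuous trading.

Numerical work on this problem starts from [5], where the conditional probability of success becomes a controlled martingale. Schemes that freeze its volatility between grid dates converge in nonlinear markets [2]. In linear markets, Bénézet, Nefzaoui-Blanchard and Pulido [3] obtain every order below $1/8$, building on [16, 15]. They preserve the state constraint by switching the control off at the boundary. These schemes restrict an auxiliary control, and the underlying portfolio still trades continuously.

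The literature on discrete trading mostly concerns the error made in tracking a prescribed hedge. This error is of order $\sqrt h$ for regular payoffs, and its $L^2$ norm is of order $h^{1/4}$ for digital ones [4, 13, 14, 11]. An asymmetric local risk criterion is optimised in [12]. Shortfall risk is approximated by lattice markets in [8, 7], and [6] expands prices under smooth loss constraints for small transaction costs. To our knowledge, the effect of discrete trading on the quantile hedging price has not been determined.

In this work we impose the stopped piecewise-constant structure of [3] on the portfolio itself. Let $V^h(p)$ be the resulting price, optimised over all such portfolios. It differs from the quantity estimated in [3]: it is the capital needed by a seller who can rebalance only at the grid dates. We work in a smooth nondegenerate market whose price of risk is bounded away from zero. For smooth bounded payoffs bounded away from zero, and regular levels $p$, Theorem 4.1 gives
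$$V^h(p)=V(p)+(\kappa+o(1))\sqrt{\frac h{\log(1/h)}}$$
and identifies $\kappa$. Theorem 4.2 gives two-sided bounds of this order for the Black–Scholes put with positive drift, at all nontrivial levels $p<1$. In both cases the premium is negligible compared with the hedging error $\sqrt h$.

The logarithm has a simple origin. A deficit of size $\sqrt h$ can be repaid by abandoning the hedge on an event of probability about $\sqrt h$. To first order this is free if the event lies near $\{H=q\}$, because surpluses are converted there at the same rate. From a distance $\varrho$, that boundary is reached with probability about $\exp(-\varrho^2/2(T-t))$, which exceeds $\sqrt h$ until $T-t=\varrho^2/\log(1/h)$. Only later errors are costly, and they must be repaid at a price that rises as maturity approaches. The resulting limit problem is a newsvendor problem with several ordering dates, of the kind studied in [18].

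Our proof has three ingredients. Proposition 3.1 absorbs the early errors in a smoothed Neyman–Pearson test, similar to the one used in [3]. Proposition 3.2 turns fractional coverage into success probability. It uses stakes proportional to the distance from the target, as suggested by the state-dependent control bound of [3]. Proposition 3.3 is a dual bound that remains valid under liquidation.

Section 2 presents the model and the limit problem. Section 3 proves the three propositions, and Section 4 the two theorems. Two technical lemmas are proved in the Appendix.

## 2 The problem

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ under $\mathbb P$, with its augmented filtration. The interest rate is zero. The prices $S$, their logarithms $X$ and the pricing kernel $Z$ satisfy
$$dS_t=\operatorname{diag}(S_t)\sigma(X_t)\,dB_t,\qquad dB_t=dW_t-\lambda(X_t)\,dt,\qquad dZ_t=Z_t\lambda(X_t)^\top dW_t,$$
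with $Z_0=1$. Thus $B$ is a Brownian motion under $\mathbb Q=Z_T\mathbb P$. The symbols $\mathbb E$, $\mathbb E_t$ and $\mathbb Q_t$ denote expectation, conditional expectation and conditional probability under $\mathbb Q$. We write $C_b^\infty$ for the functions that are bounded together with all their derivatives.

**Assumption 1.** The maps $\sigma$, $\sigma^{-1}$ and $\lambda$ belong to $C_b^\infty$, and $\inf|\lambda|>0$.

A level $p\in(0,1)$ is *regular* if, at some $q>0$, the distribution function of $H$ under $\mathbb P$ equals $p$ and has a finite positive derivative. If $H$ has a density, almost every level is regular.

**Assumption 2.** One of the following holds.

- **(S)** $g\in C_b^\infty$, $\inf g>0$, and $p$ is regular.
- **(P)** $d=1$, $\sigma>0$ and $\lambda<0$ are constant, $g(x)=(K-e^x)^+$, and $\mathbb P(S_T\ge K)<p<1$.

Both assumptions are in force throughout. In case (P), $p$ is also regular.

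Let $h=T/N$, $t_k=kh$ and $\Delta Y_k=Y_{t_{k+1}}-Y_{t_k}$. A *grid strategy* holds an $\mathcal F_{t_k}$-measurable position $\vartheta_k\in\mathbb R^d$ on $(t_k,t_{k+1}]$. Its wealth is $Y=y+\int\vartheta\cdot dS$, and $\bar Y$ denotes $Y$ stopped at its first zero. We study
$$V^h(p)=\inf\{y\ge0:\ \mathbb P(\bar Y_T\ge g(X_T))\ge p\text{ for some grid strategy}\}.$$
Without liquidation, solvency would forbid all short positions already in the Black–Scholes model. We set
$$L=\log(1/h),\qquad \epsilon=\sqrt{h/L}.$$

In case (S), let $\tilde g=g$. In case (P), $\{H<q\}=\{X_T>x^*\}$ for some $x^*<\log K$. We then fix a nonincreasing $\tilde g\in C_b^\infty$ with $\inf\tilde g>0$ that equals $g$ on a neighbourhood of $(-\infty,x^*]$. Define
$$U_t=\log\frac q{Z_t\tilde g(X_t)},\qquad \Xi=(X,U).$$
The diffusion $\Xi$ has coefficients in $C_b^\infty$. Its diffusion matrix $\Sigma$ consists of $\sigma$ and the last row $-(\lambda+\sigma^\top\nabla\log\tilde g)^\top$.

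We abbreviate $g(X_T)$ and $U_T$ to $g$ and $U$. In both cases $\{U>0\}=\{H<q\}$, and $g=\tilde g$ on $\{U\le u_1\}$ for some $u_1>0$. Regularity of $p$ therefore gives
$$\mathbb Q(|U|\le r)\le Cr\quad(r>0),\qquad \frac d{da}\mathbb E[g\mathbf 1_{\{U>a\}}]\Big|_{a=0}\in(-\infty,0).\tag{2.1}$$

For a martingale $Y$ with $Y_0=y$ and a random variable $\pi\in[0,1]$, define the *regret*
$$\mathcal C(Y,\pi)=\mathbb E\big[Y_T-g\pi+(q/Z_T-g)(\mathbf 1_{\{U>0\}}-\pi)\big].$$
Expanding and using (1.1), we find
$$\mathcal C(Y,\pi)=y-V(p)-q(\mathbb E^{\mathbb P}\pi-p).\tag{2.2}$$

### 2.1 Elementary properties

The mesh $h$ is always small. The constants $c,C>0$ do not depend on it and may change from line to line.

An event holds *with high probability* (w.h.p.) if its complement has probability $O(h^m)$ for every $m$. Following [9], we write $A\prec A'$ if, for every $\delta>0$, $|A|\le h^{-\delta}A'$ w.h.p. Such estimates are uniform in the grid dates involved, so they hold at all those dates simultaneously.

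A strategy is *tame* if its wealth is a martingale whose second moment is bounded by a power of $1/h$. For variables with such a bound, events whose complement holds w.h.p. can be ignored in expectations. By Doob's inequality, they can also be ignored w.h.p. in conditional expectations.

Let $f$ be a function whose supremum and Lipschitz constant are at most $1/h$, and which is almost surely $C^1$ near $\Xi_T$. Write
$$F_t=\mathbb E_tf(\Xi_T)=F_0+\int_0^t\vartheta^f\cdot dS.$$
The *grid hedge* of $f$ holds $\vartheta^f_{t_k}$ on $(t_k,t_{k+1}]$ and is tame. Its error $\mathcal E^f_t$ is $F_t-F_0$ minus its gain up to $t$. We write $\mathcal G=\mathcal E^g$.

The next two lemmas are proved in the Appendix. The first is a pathwise form of the regularity estimate of [19].

**Lemma 2.1.** *For grid dates $s<t$, let $A=\sup_{r\in[s,t]}\mathbb E_r|\nabla f(\Xi_T)|$. Then*
$$\mathcal E^f_t-\mathcal E^f_s\prec\sqrt h\,A+h,\qquad \sup_{r\in[s,t]}|F_r-F_s|\prec\sqrt{t-s}\,A+h.$$
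*The same holds for claims maturing at an earlier grid date.*

To *raise the amount $a$ on the claim $f$* at a grid date $t$ is to short $\nu=a/F_t$ units of its grid hedge from $t$ onwards. This changes terminal wealth by
$$a-\nu f(\Xi_T)+\nu(\mathcal E^f_T-\mathcal E^f_t).\tag{2.3}$$

In case (S), define the cash gamma of the payoff and its size by
$$\Gamma=\sigma^\top(\nabla^2g-\operatorname{diag}\nabla g)\sigma,\qquad\gamma=|\Gamma|/\sqrt2,$$
where $|\cdot|$ is the Frobenius norm. Let $\hat\Gamma_k=\Gamma(X_{t_k})/|\Gamma(X_{t_k})|$, or a fixed symmetric matrix of norm one if $\Gamma(X_{t_k})=0$. In case (P), let $\hat\Gamma_k=1$. Set
$$z_k=\Delta B_k/\sqrt h,\qquad \zeta_k^0=(z_k^\top\hat\Gamma_kz_k-\operatorname{tr}\hat\Gamma_k)/\sqrt2.$$

**Lemma 2.2.** *Assume (S).*

1. *The maximum of $|\mathcal G_T-\mathcal G_t|$ over grid dates $t\ge T-\theta$ has $L^4$ norm at most $C\sqrt{h\theta}$.*
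2. *Fix $s>0$. For $r\in[0,s]$, let $t(r)$ be the last grid date not exceeding $T-(s-r)/L$, and set*
$$w^h_r=\sqrt{hL}\sum_{t(0)\le t_k<t(r)}\zeta_k^0,\qquad D^h_r=(\mathcal G_{t(r)}-\mathcal G_{t(0)})/\epsilon.$$
*Then $(\Xi_T,w^h,D^h)$ converges in law to $(\Xi_T,w,\gamma(X_T)w)$, where $w$ is a scalar Brownian motion independent of $\Xi_T$.*

A *path of length $r$* is a solution on $[0,r]$ of $\dot\xi=\Sigma(\xi)v$ with $|v|\le1$. Let $\mathsf d(\xi,E)$ be the infimum of the lengths of paths from $\xi$ to $E$.

We use the small-time form of the Freidlin–Wentzell theorem for bounded Lipschitz coefficients, see [1]. If $\xi_h\to\xi$ and $(T-t)L\to s>0$, then
$$\mathbb Q(\Xi_T\in E\mid\Xi_t=\xi_h)\ \begin{cases}\ge h^{\mathsf d(\xi,E)^2/(2s)+o(1)}&\text{if $E$ is open},\\ \le h^{\mathsf d(\xi,E)^2/(2s)+o(1)}&\text{if $E$ is closed}.\end{cases}\tag{2.4}$$
A bound on $\mathsf d(\cdot,E)$ over a compact set thus gives an estimate that is uniform over that set.

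### 2.2 The limit problem

For $\xi=(x,u)$, let $\underline u(\xi,r)$ be the infimum of the last coordinate at the end of a path of length $r$ from $\xi$. This function is continuous, and nonincreasing in $r$. Taking $v=\lambda/|\lambda|$ shows that it is at most $u+C-cr$. Set
$$\beta_\xi(s)=\max\{1,\exp\underline u(\xi,\sqrt s)\},\qquad \bar s=\bar s(\xi)=\min\{s:\beta_\xi(s)=1\}\le C(1+u^2).$$
With $w$ a scalar Brownian motion, define
$$\Lambda(\xi)=\sup\big\{E[R_{\bar s}w_{\bar s}]:\ R_0=1,\ \ 0\le R_r\le\beta_\xi(\bar s-r)\text{ for }r\le\bar s\big\},\tag{2.5}$$
where $R$ ranges over martingales in the filtration of $w$. Replacing $\bar s$ by a larger number does not change this value, because $R=1$ while the upper bound equals one.

**Remark 1.** Let $\Phi$ be the normal distribution function and $I(b)=b\,\Phi'(\Phi^{-1}(1/b))$. For a constant bound $b$ on a horizon $s$, the Neyman–Pearson lemma gives the value $\sqrt s\,I(b)$. Hence, for $u>0$,
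$$0<\sup_s\sqrt s\,I(\beta_\xi(s))\le\Lambda(\xi)\le\sqrt{\bar s}\,I(e^u).$$
For $u\le0$ we have $\Lambda(\xi)=0$.

Let $\Psi_u(z)=z^++(e^u-1)^+z^-$.

**Lemma 2.3.** *The function $\Lambda$ is continuous. Moreover, let $u>0$ and $\delta>0$. For $m$ large, set $r_j=j\bar s/m$ and $b_j=\beta_\xi(\bar s-r_j)$. Then:*

1. *There are $a_0\in\mathbb R$ and bounded continuous functions $a_j\ge0$ of $(w_{r_1},\dots,w_{r_j})$, for $1\le j<m$, such that*
$$E\Big[\sum_{j=1}^{m-1}(b_j-1)a_j+\Psi_u\Big(\sum_{j=0}^{m-1}a_j-w_{\bar s}\Big)\Big]<\Lambda(\xi)+\delta.$$
2. *There is a martingale $R$, equal to one on $[0,r_1]$, such that $0\le R\le b_j$ on $[r_j,r_{j+1}]$ and $E[R_{\bar s}w_{\bar s}]>\Lambda(\xi)-\delta$.*

*Proof.* We allow any $\xi$, and any horizon $s\ge\bar s$ in place of $\bar s$. Let $\Lambda_m\ge\Lambda$ be the value of (2.5) when the upper bound is imposed only at $r_1,\dots,r_m$.

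A martingale $R$ admissible for $\Lambda_m$ is at most $b_j$ on $[0,r_j]$. Delay it by $r_1$, driving it by the increments of $w$ after $r_1$. The delayed martingale satisfies the constraints of item 2, and hence those of (2.5). Its value is $E[R_sw_{s-r_1}]$. Therefore
$$\Lambda_m-b_m\sqrt{s/m}\le\Lambda\le\Lambda_m,\tag{2.6}$$
and item 2 follows.

In the definition of $\Lambda_m$, conditioning allows us to take $R_s$ to be a function of $(w_{r_1},\dots,w_{r_m})$. Introduce multipliers $a_0\in\mathbb R$ and $a_j\in L^2_+(w_{r_1},\dots,w_{r_j})$. The set $\{0\le R_s\le b_m\}$ is weakly compact in $L^2$, so the minimax theorem gives
$$\begin{aligned}\Lambda_m&=\sup_{0\le R_s\le b_m}\inf_aE\Big[R_sw_s+a_0(1-R_s)+\sum_{j=1}^{m-1}a_j(b_j-R_s)\Big]\\&=\inf_aE\Big[a_0+\sum_{j=1}^{m-1}b_ja_j+b_m\Big(w_s-\sum_{j=0}^{m-1}a_j\Big)^+\Big].\end{aligned}$$
Since $Ew_s=0$, the last expectation is the one in item 1. That item follows from (2.6) and the density of bounded continuous functions in $L^2$.

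The same formula shows that $\Lambda_m$ is a finite, concave, upper semicontinuous function of $(b_j)\in[1,\infty)^m$. Such a function on a polyhedron is continuous [17, Theorem 10.2]. As $s$ can be chosen locally constant in $\xi$, (2.6) shows that $\Lambda$ is continuous. ∎

## 3 Approximations of the hedging problem

### 3.1 Absorption of the early errors

Set $\eta=h^{0.3}$. The numerical exponents in this section are chosen for convenience.

**Proposition 3.1.** *Let $|y-V(p)|\le\sqrt h$. There are a tame grid strategy $Y^0$ starting from $y$, an adapted process $e$, a variable $\pi^0\in[0,1]$ and a random grid date $\tau$ with the following properties, uniformly in $y$.*

1. *$Y^0_T=g\pi^0-e_T$ and $|\pi^0-\mathbf 1_{\{U>0\}}|\le Ce^{-|U|/\eta}$. On $\{U>0\}$, $\pi^0\ge1/8$.*
2. *W.h.p., at all grid dates $t\in[\tau,T]$,*
$$|e_t-\mathbf 1_{\{U>0\}}(\mathcal G_t-\mathcal G_\tau)|\le h^{0.59},\qquad L(T-t)\le C(1+U_t^2).$$
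3. *At every grid date, $\mathbb Q_t(\tau>t)\le Ch^{-0.4}\,\mathbb E_te^{-|U|/\eta}$.*

By item 1 and (2.1),
$$\mathbb E|\pi^0-\mathbf 1_{\{U>0\}}|\le Ch^{0.3},\qquad\mathbb E\big[(q/Z_T-g)(\mathbf 1_{\{U>0\}}-\pi^0)\big]\le Ch^{0.6}.\tag{3.1}$$

*Proof.* **Construction.** For $\alpha\in[-1,1]$, let $\chi=(1+e^{-\alpha-U/\eta})^{-1}$. This is the average of $\mathbf 1_{\{U>\eta(z-\alpha)\}}$ over a logistic variable $z$. By (2.1),
$$\mathbb E[g\chi]=V(p)+(c\alpha+o(1))\eta$$
with $c>0$. We can therefore choose $\alpha$ so that $\mathbb E[g\chi]=y$. Set
$$\dot\chi=\chi(1-\chi),\qquad\Theta_t=\mathbb E_t[g\dot\chi].$$
By (2.1) again, $\Theta_0\ge c\eta\ge h^{0.4}$.

We define *reset dates* as follows. Let $\tau_0=0$, and let $\tau_{i+1}$ be the first grid date $t>\tau_i$ at which
$$\Theta_t\ge h^{0.4}\quad\text{and}\quad\Theta_t/\Theta_{\tau_i}\notin(1/2,2).$$
The date $T$ is also a reset date if $\Theta_T\ge h^{0.4}$. Let $\tau$ be the last reset date.

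The strategy follows the grid hedge of the claim $g(\chi+n\dot\chi)$, starting with $n=0$. The *deficit* $e_t$ is the price of the current claim minus $Y^0_t$. At a reset date we replace $n$ by $n-e_t/\Theta_t$, projected onto $[-1/2,1/2]$. This cancels the deficit unless the projection is active. Values of $e$ are taken after resetting.

With $\pi^0=\chi+n_T\dot\chi$, item 1 is immediate. Item 3 is Doob's inequality for $\Theta$. It remains to prove item 2.

**The projection is inactive w.h.p.** Since $g$ is bounded away from zero on $\{U\le u_1\}$, we have at $\Xi_T$
$$\begin{gathered}|\nabla\chi|+|\nabla(g\dot\chi)|\le Cg\dot\chi/\eta+h,\\ |\nabla(g\chi)|\le C\chi+Cg\dot\chi/\eta,\qquad|\nabla(g(1-\chi))|\le C(1-\chi)+Cg\dot\chi/\eta.\end{gathered}\tag{3.2}$$
Apply Lemma 2.1 to $g\dot\chi$ over a single step. W.h.p., $\Theta\vee h^{0.4}$ changes by a factor $1+O(h^{0.1})$ within each step. Hence, from $\tau_i$ up to the next reset date or $T$,
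$$\Theta_{\tau_i}/3\le\Theta_t\vee h^{0.4}\le3\Theta_{\tau_i}.\tag{3.3}$$
The lower bound is trivial if $\Theta_{\tau_i}\le3h^{0.4}$. Otherwise a reset occurs no later than the first grid date at which $\Theta\le\Theta_{\tau_i}/2$.

By Lemma 2.1, (3.2) and (3.3), the deficit accumulated over this period is $\prec\sqrt h(1+\Theta_{\tau_i}/\eta)$. At the next reset it is divided by a number at least $\max(h^{0.4},\Theta_{\tau_i}/3)$. Each change of $n$, up to the first active projection, is therefore $\prec h^{0.1}$.

For $x\ge0$ outside $(1/2,2)$ we have $\sqrt x\le\frac{\sqrt2}3(1+x)$. Since $\Theta$ is a nonnegative martingale, this gives
$$\mathbb E\big[\sqrt{\Theta_{\tau_i}}\,\mathbf 1_{\{\tau_i\le T\}}\big]\le(2\sqrt2/3)^i\sqrt{\Theta_0}.$$
There are thus at most $L^2$ resets w.h.p. It follows that $n\prec h^{0.1}$, and that the projection is never active.

**The last period.** If $\tau=T$, there is nothing more to prove. Otherwise $\Theta_T<h^{0.4}$, so (3.3) gives $\Theta\le9h^{0.4}$ on $[\tau,T]$. Also $|\chi-\mathbf 1_{\{U>0\}}|\le Ch^{0.4}$. Lemma 2.1, applied to $\chi$, yields
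$$\sup_{t\in[\tau,T]}|\mathbb E_t\chi-\mathbf 1_{\{U>0\}}|\prec h^{0.1}.\tag{3.4}$$
By (3.2) and Lemma 2.1, the increments of $\mathcal E^{g\dot\chi}$ after $\tau$ are $\prec h^{0.6}$. The same bound holds for $\mathcal E^{g\chi}$ on $\{U\le0\}$, and for $\mathcal E^{g(1-\chi)}=\mathcal G-\mathcal E^{g\chi}$ on $\{U>0\}$. This proves the first inequality of item 2.

Finally, $U-U_t=-\int_t^T\lambda^\top dB+O(1)$. Add to $B$ the drift
$$\mp\frac{C(1+|U_t|)}{T-t}\,\frac{\lambda}{|\lambda|^2}.$$
For $C$ large, the event $\{\pm U>1\}$ then has conditional probability at least $1/2$. Girsanov's theorem and the Cauchy–Schwarz inequality give
$$\mathbb Q_t(\pm U>1)\ge\tfrac14\exp\big(-C(1+U_t^2)/(T-t)\big).$$
By (3.4), one of these two probabilities is at most $h^{0.09}$ when $t\ge\tau$. This proves the second inequality. ∎

### 3.2 From fractional coverage to success probability

**Proposition 3.2.** *Let $\bar\kappa\ge0$. Suppose that for every $y=V(p)+O(\epsilon)$ there are a tame grid strategy $Y$ starting from $y$ and a variable $\pi\in[0,1]$ such that:*

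- *w.h.p., $Y_T\ge g\pi$, and $\pi=1$ on $\{g\le2h^{0.05}\}$;*
- *$\mathbb E|\pi-\mathbf 1_{\{U>0\}}|=O(h^{0.3})$;*
- *$\limsup\mathcal C(Y,\pi)/\epsilon\le\bar\kappa$.*

*Then $\limsup(V^h(p)-V(p))/\epsilon\le\bar\kappa$.*

*Proof.* Take $y=V(p)+\kappa'\epsilon$ with $\kappa'>\bar\kappa$. By (2.2), $\mathbb E^{\mathbb P}\pi\ge p+c\epsilon$. It is enough to show that the capital $y+h^{0.6}$ yields success with probability at least $\mathbb E^{\mathbb P}\pi-h^{0.6}$.

Follow the given strategy until a grid date $T'$ with $T-T'\sim h^{0.9}$. Since $Y_T\ge0$ w.h.p., Doob's inequality gives $\inf Y\ge-h$ w.h.p., so no liquidation occurs. If $g(X_{T'})\le h^{0.05}$, continue to maturity. In that case, w.h.p., $\pi=1$ and the hedge succeeds.

Otherwise we work conditionally on $\mathcal F_{T'}$. The estimates below hold w.h.p. Let
$$G_t=\mathbb E_{T'}g+\nabla g(X_{T'})\cdot\operatorname{diag}(S_{T'})^{-1}(S_t-S_{T'}).$$
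Then $G_{T'}\ge h^{0.05}/2$ and, by Taylor's formula, $G_T-g\prec h^{0.9}$. In case (P) this uses the fact that the strike is not reached. Let $\tilde{\mathbb Q}$ have density $g/G_{T'}$ with respect to $\mathbb Q_{T'}$, and set $\bar\pi=\tilde{\mathbb E}\pi$. Thus $Y_{T'}\ge G_{T'}\bar\pi-h$.

Define a gap process by $D_{T'}=G_{T'}(1-\bar\pi)$ and
$$D_t=D_{t_k}\big(1+h^{-0.49}(S^1_t/S^1_{t_k}-1)\big),\qquad t\in[t_k,t_{k+1}].$$
Its relative increments $v_k$ are conditionally centred, have conditional variance of order $h^{0.02}$, and are $\prec h^{0.01}$, also within each step. There are about $h^{-0.1}$ steps. Burkholder's inequality gives $\sum v_k\prec h^{-0.04}$ and $\sum v_k^2\ge ch^{-0.08}$. Hence $D\ge0$ throughout and, taking logarithms, $D_T\le h$. In the estimates we may therefore absorb $D$ at zero.

After $T'$, use the grid strategy whose gains are those of $G-D$. Wealth is then at least $G_t-D_t+h^{0.6}-h$. The hedge succeeds unless the event $E$ that $D$ meets $G$ occurs. Optional stopping at the meeting time gives
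$$G_{T'}(1-\bar\pi)\ge\mathbb E_{T'}[G_T\mathbf 1_E]\ge G_{T'}\tilde{\mathbb Q}(E)-h^{0.85}.$$
Therefore $\tilde{\mathbb Q}(E^c)\ge\bar\pi-2h^{0.8}$.

We now return to $\mathbb P$. The conditional densities $Z_{T'}/Z_T$ and $g/G_{T'}$ both differ from one by $\prec h^{0.4}$. If $\zeta\in[0,1]$ and $z=\tilde{\mathbb E}\zeta$, integrating $\zeta-z$ against their difference gives
$$|\mathbb E^{\mathbb P}_{T'}\zeta-z|\le h^{0.39}\min(z,1-z)+h.$$
Apply this to $\mathbf 1_{E^c}$ and to $\pi$. Since $z\mapsto z-h^{0.39}\min(z,1-z)$ is increasing and Lipschitz,
$$\mathbb P(E^c\mid\mathcal F_{T'})\ge\mathbb E^{\mathbb P}_{T'}\pi-2h^{0.39}\min(\bar\pi,1-\bar\pi)-Ch^{0.8}.$$
Finally,
$$\min(\bar\pi,1-\bar\pi)\le2\mathbb E_{T'}|\pi-\mathbf 1_{\{U_{T'}>0\}}|+h.$$
Since $U-U_{T'}\prec h^{0.45}$, the right-hand side has $\mathbb Q$-mean $O(h^{0.3})$ by (2.1). Its $\mathbb P$-mean is thus $O(h^{0.29})$. The total loss of probability is $O(h^{0.68})$, which proves the claim. ∎

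### 3.3 A dual bound

**Proposition 3.3.** *Let $R$ be a martingale on the grid such that*
$$R_0=1,\qquad0\le R\le C,\qquad|\Delta R_k|\le h^{0.4},\qquad\mathbb E_{t_k}[\Delta R_k\Delta S_k]=0.$$
*Suppose that $\Delta R_k=0$ outside an event $E_k\in\mathcal F_{t_k}$ and that, for some $c>0$:*

1. *the event $\mathcal B=(\bigcup_kE_k)\cap\{H\max(R_T,1+c)>q\}$ has probability $o(\epsilon)$;*
2. *w.h.p., $\mathbb Q_{t_{k+1}}(g>0)\ge c$ on $E_k$.*

*Then $V^h(p)-V(p)\ge\min\{\sqrt h,\ \mathbb E[(R_T-1)g]-o(\epsilon)\}$.*

*Proof.* Consider a strategy with capital $y\le V(p)+\sqrt h$ and success probability at least $p$. We may assume that it stops trading at the first grid date at which wealth exceeds $\sup g$. The nonnegative process $\bar Y$ is a martingale, as one sees by conditioning on each step.

Take $\pi=\mathbf 1_{\{\bar Y_T\ge g\}}$, and let $\ell$ be the integrand in $\mathcal C(\bar Y,\pi)$. By (2.2), $\mathbb E\ell\le y-V(p)$. In case of success,
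$$\ell\ge\bar Y_T-g\ge(R_T-1)(g-\bar Y_T).$$
In case of failure, $\ell\ge(q/Z_T-g)^+$, which is at least $(R_T-1)^+g$ outside $\mathcal B$. Hence
$$y-V(p)\ge\mathbb E[(R_T-1)g]-\sum_k\mathbb E[\Delta R_k\Delta\bar Y_k]-C\,\mathbb Q(\mathcal B).\tag{3.5}$$

The sum in (3.5) would vanish without liquidation. Let $N_k$ be the event that liquidation occurs in $(t_k,t_{k+1}]$, and let $\varsigma=\sqrt h\,|\operatorname{diag}(S_{t_k})\vartheta_k|$. We distinguish two cases.

- If $\varsigma\le\bar Y_{t_k}$, conditioning at the liquidation time gives $\mathbb E_{t_k}|\Delta\bar Y_k-\vartheta_k\cdot\Delta S_k|\le C\varsigma(\mathbb Q_{t_k}(N_k)+h^2)$.
- If $\varsigma>\bar Y_{t_k}>0$, then $\vartheta_k\cdot\Delta S_k/\varsigma$ is within $O(\sqrt h)$ in conditional $L^2$ of a centred Gaussian variable with variance at least $c$. Thus $\mathbb Q_{t_k}(N_k)\ge c$. Also $\mathbb E_{t_k}|\Delta\bar Y_k|\le2\bar Y_{t_k}$.

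Wealth is at most $\sup g$ at the start of any step in which trading takes place. Both cases therefore give
$$|\mathbb E_{t_k}[\Delta R_k\Delta\bar Y_k]|\le Ch^{0.4}\mathbf 1_{E_k}\big(\mathbb Q_{t_k}(N_k)+h^2\big).$$

The events $N_k$ are disjoint. Let $N_*=\bigcup_k(E_k\cap N_k)$. By condition 2, $\mathbb Q(N_*)\le C\,\mathbb Q(N_*,\,g>0)+h$. On $(N_*\cap\{g>0\})\setminus\mathcal B$, the hedge fails and $\ell\ge c/Z_T$. As $\ell\ge0$, $\mathbb E\ell\le\sqrt h$ and $Z_T\prec1$, we obtain $\mathbb Q(N_*)\le h^{0.4}$. The sum in (3.5) is thus $O(h^{0.8})$, uniformly over strategies. ∎

To construct such martingales we correct $\zeta^0_k$ slightly. Set
$$v_k=\big(1,\ h^{-1/2}\sigma(X_{t_k})^{-1}\operatorname{diag}(S_{t_k})^{-1}\Delta S_k\big),\qquad\bar v_k=(1,z_k)\mathbf 1_{\{|z_k|\le L\}},\qquad\bar\zeta_k=\zeta^0_k\mathbf 1_{\{|z_k|\le L\}},$$
and
$$\zeta_k=\bar\zeta_k-\bar v_k^\top\big(\mathbb E_{t_k}[v_k\bar v_k^\top]\big)^{-1}\mathbb E_{t_k}[v_k\bar\zeta_k].$$
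The vector $v_k$ is within $O(\sqrt h)$ of $(1,z_k)$ in conditional $L^2$, and $\zeta^0_k$ is orthogonal to $(1,z_k)$. Hence the matrix is $\mathrm{Id}+O(\sqrt h)$ and the last factor is $O(\sqrt h)$. Consequently,
$$\mathbb E_{t_k}\zeta_k=0,\qquad\mathbb E_{t_k}[\zeta_k\Delta S_k]=0,\qquad|\zeta_k|\le CL^2,\qquad\mathbb E_{t_k}|\zeta_k-\zeta_k^0|^2\le Ch.\tag{3.6}$$
In particular, Lemma 2.2 remains true with $\zeta_k$ in place of $\zeta_k^0$.

## 4 Error asymptotics

### 4.1 Smooth payoffs

**Theorem 4.1.** *Under Assumption 1 and (S),*
$$\lim_{h\to0}\sqrt{\frac{\log(1/h)}h}\,\big(V^h(p)-V(p)\big)=\kappa:=\mathbb E\big[\gamma(X_T)\Lambda(X_T,U_T)\big].$$
*The constant $\kappa$ is finite. It is positive if and only if $\mathbb P(H<q,\ \Gamma(X_T)\ne0)>0$.*

*Proof.* The last two assertions follow from Remark 1. Fix $\delta\in(0,1)$.

**Step 1: a uniform bound on the deficit.** For the strategy of Proposition 3.1, let $e^*$ be the maximum of $|e_t|/\epsilon$ over grid dates in $[\tau,T]$. W.h.p., $L(T-\tau)\le C(1+\sup_tU_t^2)$, and $\sup_t|U_t|$ has Gaussian tails. Split according to the integer part of this bound, and use Lemma 2.2-1 and the Cauchy–Schwarz inequality. This shows that $\mathbb E(e^*)^2\le C$, uniformly in $h$ and $y$.

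As $e^U$ has all moments, there are a compact set $\mathcal K\subset\{u>0\}$ and a number $\bar e$ such that
$$\mathbb E\big[e^Ue^*\big(\mathbf 1_{\{U>0,\ \Xi_T\notin\mathcal K\}}+\mathbf 1_{\{e^*>\bar e\}}\big)\big]\le\delta.\tag{4.1}$$

**Step 2: local policies.** Fix $\xi^0=(x^0,u^0)\in\mathcal K$, and take $\bar s$, $r_j$ and $b_j$ at $\xi^0$. Rescale the functions in Lemma 2.3-1 by $\gamma(x^0)$, taking them to be zero if $\gamma(x^0)=0$. We obtain $a_0$ and bounded continuous functions $a_j\ge0$ such that
$$E\Big[\sum_{j=1}^{m-1}(b_j-1)a_j+\Psi_u\Big(\sum_{j=0}^{m-1}a_j-\gamma(x)w_{\bar s}\Big)\Big]<\gamma(x)\Lambda(\xi)+\delta\tag{4.2}$$
at $\xi=\xi^0$, where $a_j$ is evaluated at $\gamma(x)(w_{r_1},\dots,w_{r_j})$. By continuity, (4.2) holds on a neighbourhood $O$ of $\xi^0$ with compact closure in $\{u>0\}$.

Use the notation of Lemma 2.2 with $s=\bar s$, and put $T_j=t(r_j)$ and $s_j=\bar s-r_j$. Let $\bar a=\bar e+|a_0|$. Define the bounded nonnegative amounts
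$$\hat a_0=\bar a+a_0+\big((-\bar e)\vee(e_{T_0}/\epsilon)\wedge\bar e\big),\qquad\hat a_j=a_j(D^h_{r_1},\dots,D^h_{r_j})\quad(1\le j<m).$$
Recall that $b_0=1$. Choose $\delta'>0$ such that $(e^{\delta'}-1)\sum_{j<m}b_j\hat a_j\le\delta$ always.

By the definition of $b_j$, some path from $\xi^0$ of length less than $\sqrt{s_j}$ ends at a value of $u$ in $(0,\log b_j+\delta')$. Choose a smooth function $\varphi_j$ with values in $[0,1]$ and compact support in that interval, equal to one on an open interval $I_j$ around this value. After shrinking $O$, there is $c_0\in(0,0.05)$ such that, on the closure of $O$,
$$\mathsf d(\xi,\{u\in I_j\})^2\le(1-4c_0)s_j\quad(j<m),\qquad\mathsf d(\xi,\{u\le c_0\})^2\ge0.9\,\bar s.$$
By (2.4) and Proposition 3.1-3,
$$\mathbb E_{T_j}[g\varphi_j(U)]\ge h^{1/2-c_0}\ \text{ on }\{\Xi_{T_j}\in O\},\qquad\mathbb Q(\Xi_{T_0}\in O,\ \tau>T_0)\to0.\tag{4.3}$$

**Step 3: the upper bound.** Cover $\mathcal K$ by finitely many such sets $O_i$, and mark the associated objects with an index $i$. Take the smallest of their constants $c_0$. Let $\psi_i\ge0$ be smooth with compact support in $O_i$, with $\sum_i\psi_i\le1$ and equality on $\mathcal K$. Our strategy is the sum of four parts:

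- the strategy $Y^0$ of Proposition 3.1;
- the cash amount $h^{1/2+c_0/2}$;
- the grid hedge of $-\epsilon\sum_i\bar a^i\psi_i(\Xi_T)$, started from its price;
- for each $i$ and $j<m^i$, the amount $\epsilon\psi_i(\Xi_{T^i_j})\hat a^i_j$ raised at $T^i_j$ on the claim $g\varphi^i_j(U)$.

The last three parts require capital $O(\epsilon)$. Any total capital $V(p)+O(\epsilon)$ can therefore be matched by the choice of $Y^0_0$.

By (4.3), the numbers $\nu^i_j$ of units sold are $O(h^{c_0})$. By Lemma 2.1, the errors of the additional hedges are $\prec h^{1/2+c_0}$. Thus (2.3) and Proposition 3.1 give, w.h.p.,
$$0\le Y_T-g\pi^1-\epsilon\mathcal S\le2h^{1/2+c_0/2},$$
where
$$\pi^1=\pi^0-\sum_{i,j}\nu^i_j\varphi^i_j(U),\qquad\mathcal S=\sum_{i,j}\psi_i(\Xi_{T^i_j})\hat a^i_j-\sum_i\bar a^i\psi_i(\Xi_T)-\mathbf 1_{\{U>0\}}\frac{e_T}\epsilon.$$
On $\{U\le0\}$ we have $\mathcal S\ge0$ and $\pi^1=\pi^0$. On $\{U>0\}$ we have $\pi^1\ge1/9$ and $\epsilon\mathcal S\prec\sqrt h$.

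Set $\pi=(\pi^1-\epsilon\mathcal S^-/g)^+$. The positive part is inactive w.h.p., and the first two conditions of Proposition 3.2 hold. Since $q/Z_T-g=g(e^U-1)$, estimate (3.1) and the supports of the $\varphi^i_j$ give
$$\frac{\mathcal C(Y,\pi)}\epsilon\le\sum_{i,j}(b^i_je^{\delta'_i}-1)\,\mathbb E[\psi_i(\Xi_{T^i_j})\hat a^i_j]+\mathbb E\Psi_U(\mathcal S)+o(1).$$

We may replace each $\psi_i(\Xi_{T^i_j})$ by $\psi_i(\Xi_T)$ at a cost $o(1)$. Since $\Psi_U$ is sublinear, $\Psi_U(\mathcal S)$ is then at most
$$\sum_i\psi_i(\Xi_T)\Psi_U(\mathcal S_i)+e^Ue^*\mathbf 1_{\{U>0,\ \Xi_T\notin\mathcal K\}},\qquad\mathcal S_i=\sum_j\hat a^i_j-\bar a^i-\frac{e_T}\epsilon.$$
By (4.3) and Step 1, the event $\{\tau>T^i_0\}$ contributes $o(1)$ to the mean of the $i$th term. On $\{\tau\le T_0^i,\ U>0\}$, Proposition 3.1-2 gives, w.h.p.,
$$\Big|\mathcal S_i-\Big(a^i_0+\sum_{j\ge1}\hat a^i_j-\frac{\mathcal G_T-\mathcal G_{T^i_0}}\epsilon\Big)\Big|\le e^*\mathbf 1_{\{e^*>\bar e\}}+o(1).$$
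Lemma 2.2, (4.1), (4.2) and the choice of $\delta'_i$ now yield $\limsup\mathcal C(Y,\pi)/\epsilon\le\kappa+3\delta$. Proposition 3.2 gives the upper bound.

**Step 4: local dual martingales.** Let $\mathcal K$ now be any compact subset of $\{u>0\}$, and fix $\xi^0\in\mathcal K$. Take the martingale $R$ of Lemma 2.3-2 and replace it by $1+(1-\delta)(R-1)$. For $1\le j<m$, we have $b_j>1$, and we set
$$b_j'=1+(1-2\delta/3)(b_j-1),\qquad b_j''=1+(1-\delta/3)(b_j-1).$$

Approximate the integrand of this martingale in $L^2$ by a step process that vanishes on $[0,r_1]$ and whose values are bounded continuous functions of finitely many past values of $w$. The approximating martingale is a continuous functional $\hat R(w)$. Let $\mathcal O$ be the open set of paths for which
$$\delta/2<\hat R<b_j'\quad\text{on }[r_j,r_{j+1}],\qquad1\le j<m.\tag{4.4}$$
By Doob's inequality, a sufficiently good approximation satisfies
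$$E\big[\big((0\vee\hat R_{\bar s}\wedge b_m)-1\big)w_{\bar s}\big]-b_mE[|w_{\bar s}|\mathbf 1_{\mathcal O^c}]\ge(1-\delta)\Lambda(\xi^0)-2\delta.\tag{4.5}$$

Since $b''_j<b_j$, there are $c_0>0$ and a bounded neighbourhood $O$ of $\xi^0$ on whose closure
$$\Lambda\le\Lambda(\xi^0)+\delta,\qquad\mathsf d(\xi,\{u\le\log b_j''\})^2\ge(1+4c_0)s_j\quad(1\le j<m).$$
By (2.4),
$$\mathbb Q(\Xi_{T_j}\in O,\ e^U\le b_j'')\le h^{1/2+c_0}.\tag{4.6}$$

Run $\hat R$ on the walk $w^h$ built from the variables $\zeta_k$. Freeze it at the first grid date at which (4.4) fails, or at the first $T_j$, $j\ge1$, at which $\Xi_{T_j}\notin O$. Call a step after $T_1$ *active* if it precedes the freezing date.

The increments of this process are predictable multiples of $\zeta_k$, of size at most $C\sqrt{hL}\,L^2$. It therefore stays nonnegative. If its last active step lies in $[T_j,T_{j+1}]$, then $\Xi_{T_j}\in O$ and its terminal value is at most $b_j''$. Outside the events in (4.6), we then have $1<b_j''<e^U=q/H$.

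**Step 5: the lower bound.** Cover $\mathcal K$ by finitely many such neighbourhoods, with centres $\xi^i$ and martingales $R^i$. Choose functions $\psi_i$ as in Step 3, let $t_*=\min_iT^i_0$, and set
$$R=1+\sum_i\psi_i(\Xi_{t_*})(R^i-1).$$
This is a convex combination of the $R^i$ and the constant one. Let $E_k$ be the event that step $k$ is active for some $i$. By (3.6) and Step 4, Proposition 3.3 applies.

Orthogonality to the gains of the grid hedge gives
$$\mathbb E[(R_T-1)g]=\sum_i\mathbb E\big[\psi_i(\Xi_{t_*})(R^i_T-1)(\mathcal G_T-\mathcal G_{T^i_0})\big].$$
The probability that $\psi_i(\Xi_{t_*})>0$ while $\Xi_{T^i_j}\notin O_i$ tends to zero. Lemma 2.2, the portmanteau theorem and (4.5) therefore yield
$$\begin{aligned}\liminf\frac{\mathbb E[(R_T-1)g]}\epsilon&\ge\sum_i\mathbb E[\psi_i(\Xi_T)\gamma(X_T)]\big((1-\delta)\Lambda(\xi^i)-2\delta\big)\\&\ge(1-\delta)\,\mathbb E[\mathbf 1_{\mathcal K}(\Xi_T)\gamma(X_T)\Lambda(\Xi_T)]-3\delta\sup\gamma.\end{aligned}$$
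Letting $\delta\downarrow0$ and $\mathcal K\uparrow\{u>0\}$ completes the proof. ∎

### 4.2 The Black–Scholes put

The gamma of a put concentrates at the strike. The payoff vanishes there, so even a small deficit is a large fraction of it. We control these deficits on dyadic time scales.

**Theorem 4.2.** *Under (P), there are constants $c,C>0$ such that, for all small $h$,*
$$c\sqrt{\frac h{\log(1/h)}}\le V^h(p)-V(p)\le C\sqrt{\frac h{\log(1/h)}}.$$

*Proof.* Let $x_t=X_t-\log K$. The cash gamma of the Black–Scholes price is
$$\Gamma_t=\frac{\sigma K}{\sqrt{T-t}}\,\Phi'\Big(\frac{x_t-\sigma^2(T-t)/2}{\sigma\sqrt{T-t}}\Big)\le\frac C{\sqrt{T-t}}\,e^{-cx_t^2/(T-t)}.$$
The third derivative of the price in $x$ is $O(1/(T-t))$. For $T-t_k\ge h^{0.09}$, Itô's formula thus gives
$$\Delta\mathcal G_k=\tfrac12\Gamma_{t_k}(\Delta B_k^2-h)+\rho_k,\qquad\mathbb E_{t_k}\rho_k=0,\qquad\mathbb E_{t_k}|\rho_k|^m\le C_mh^{1.4m}.\tag{4.7}$$

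**Step 1: the lower bound.** Let $\theta=s/L$, with $s>0$ fixed. Start $R$ from one at the first grid date after $T-2\theta$, and let $\Delta R_k=\sqrt{h/\theta}\,\zeta_k$. Freeze it at the first grid date at which
$$|x_t|>\sqrt\theta,\qquad|R_t-1|\ge1/2,\qquad\text{or}\qquad t\ge T-\theta.$$
Let $E_k$ be the event that step $k$ is active.

The event $\{2H>q\}$ requires $X_T$ to lie a fixed distance below $\log K$. For $s$ small, its intersection with $\bigcup_kE_k$ has probability at most $h$. This is condition 1 of Proposition 3.3. Condition 2 holds because, after an active step, $|x|\le2\sqrt\theta$ w.h.p. and the remaining time is at least $\theta/2$.

With probability at least $c\sqrt\theta$, we have $|x|\le\sqrt\theta/2$ at the starting date. By Doob's inequality, the first $c\theta/h$ steps are then active with conditional probability at least $1/2$. On an active step, (3.6) and (4.7) give $\mathbb E_{t_k}[\zeta_k\Delta\mathcal G_k]\ge ch/\sqrt\theta$. Hence
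$$\mathbb E[(R_T-1)g]=\sum_k\mathbb E[\Delta R_k\Delta\mathcal G_k]\ge c\sqrt\theta\cdot\frac\theta h\cdot\sqrt{\frac h\theta}\cdot\frac h{\sqrt\theta}=c\sqrt s\,\epsilon.$$
Proposition 3.3 gives the lower bound.

**Step 2: decomposition of the deficit.** Take the strategy of Proposition 3.1. Since $|U_t|\le C(1+|x_t|)$, we have w.h.p.
$$L(T-t)\le C_1(1+x_t^2)\qquad\text{at grid dates }t\ge\tau.$$
Let $a>0$ be small, with $C_1a^2\le1/2$. Call step $k$ *near* if $x_{t_k}^2\le a^2L(T-t_k)$. Every near step after $\tau$ then satisfies $L(T-t_k)\le2C_1$.

Let $\theta_j=3C_14^{-j}/L$, and let $T_j$ be the grid date closest to $T-\theta_j$. Let $J$ be the largest integer with $2^{-J}\ge h^{0.04}$. For $j<J$, consider the partial sums of $\frac12\Gamma_{t_k}(\Delta B_k^2-h)$ over the near steps in $[T_j,T_{j+1}]$. Let $M_j$ be twice their maximal absolute value, and set $\omega_j=(1+x_{T_j}^2/\theta_j)^{-1}$. Burkholder's inequality and the Gaussian bound on $\Gamma$ give
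$$M_j\prec\sqrt h,\qquad\mathbb E_{T_j}M_j^2\le Ch\,\omega_j^2,\qquad\mathbb E\omega_j\le C\sqrt{\theta_j}.\tag{4.8}$$

On the other steps, $\Gamma_{t_k}\le Ch^{ca^2}(T-t_k)^{-1/2}$. Up to $T_J$, their partial sums and those of the $\rho_k$ are therefore $\prec h^{1/2+c_0}$ for some $c_0\in(0,0.05)$.

After $T_J$, the increments of $\mathcal G$ are $\prec\sqrt h$ by Lemma 2.1. If $|x_T|\ge h^{0.03}$, then w.h.p. $|x_t|\ge h^{0.03}/2$ on $[T_J,T]$. The delta then stays within $h^{10}$ of a constant, so these increments are $\prec h$ by (A.1) below.

Let $f_*=h^{0.49}\varphi_*(x_T/h^{0.03})$, where $\varphi_*\ge0$ is smooth, compactly supported and equal to one on $[-1,1]$. Then $\mathbb Ef_*=O(h^{0.52})$. We have shown that, w.h.p.,
$$|e_T|\le\sum_{j<J}M_j+f_*+h^{1/2+c_0/2}.\tag{4.9}$$

**Step 3: the upper bound.** Add to $Y^0$ the cash amount $2h^{1/2+c_0/2}$, the grid hedge of $f_*$, and the grid hedges of the claims
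$$f_j=2^{j/2}\sqrt h\,\omega_j\qquad(j<J),$$
which mature at $T_j$. By (4.8),
$$\mathbb Ef_j\le C2^{-j/2}\epsilon,\qquad\mathbb E(M_j-f_j)^+\le\mathbb E[M_j^2/f_j]\le C2^{-3j/2}\epsilon.\tag{4.10}$$
These additions thus require capital $O(\epsilon)$. All the claims have Lipschitz constant at most $h^{0.4}$, so their hedging errors are $\prec h^{0.9}$.

It remains to raise $(M_j-f_j)^+$. Let $\varphi$ be smooth, with values in $[0,1]$, support in $[1,4]$, and $\varphi=1$ on $[2,3]$. Set $\varphi_j=\varphi(-2^jx_T/a)$. For $a$ small, on $\{\varphi_j>0\}$ we have
$$U>0,\qquad 1/Z_T\le C,\qquad g\ge ca2^{-j}>2h^{0.05}.$$
Whenever the running value of $(M_j-f_j)^+$ increases, raise the increment on the claim $g\varphi_j$, provided its price is at least $h^{0.1}$.

This proviso holds w.h.p. Indeed, an increase occurs only at the end of a near step. At that date $|x|\le Ca2^{-j}$ w.h.p., and the remaining time lies between $\theta_j/5$ and $2\theta_j$. The Gaussian density shows that the price is at least $ca2^{-j}e^{-Ca^2L}$, where $C$ does not depend on $a$. For $a$ small this exceeds $h^{0.1}$.

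Let $\nu_j$ be the total number of units sold in the $j$th period. Then $\nu_j\prec h^{0.4}$, so the corresponding hedging errors are $\prec h^{0.9}$. By (4.10),
$$\sum_j\mathbb E[\nu_j\varphi_j]\le C\sum_j2^j\,\mathbb E[\nu_jg\varphi_j]\le C\sum_j2^j\,\mathbb E(M_j-f_j)^+\le C\epsilon.\tag{4.11}$$

Set $\pi=(\pi^0-\sum_j\nu_j\varphi_j)^+$, where the positive part is inactive w.h.p. Redefine $\pi=1$ on $\{g\le2h^{0.05}\}$, which changes it by at most $Ce^{-c/\eta}$. By (2.3),
$$Y_T-g\pi-\Big(\sum_{j<J}\max(M_j,f_j)+f_*+2h^{1/2+c_0/2}-e_T\Big)\prec h^{0.9}.$$
By (4.9) and (4.10), $Y_T\ge g\pi$ w.h.p. and $\mathbb E[Y_T-g\pi]\le C\epsilon$. By (3.1) and (4.11), the other part of the regret is also $O(\epsilon)$, and $\mathbb E|\pi-\mathbf 1_{\{U>0\}}|=O(h^{0.3})$. These bounds are uniform in the initial capital, so Proposition 3.2 gives the upper bound. ∎

## A Proofs of technical lemmas

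### A.1 Proof of Lemma 2.1

Let $M$ be a continuous local martingale with $M_0=0$ and $\langle M\rangle_T\prec h^{-C}$. Then
$$\sup|M|\prec\langle M\rangle_T^{1/2}+h^{10},\qquad\langle M\rangle_T^{1/2}\prec\sup|M|+h^{10}.\tag{A.1}$$
To see this, write $M$ as a time change of a Brownian motion $w$. By a union bound over dyadic times, w.h.p.
$$h^\delta\sqrt r\le\sup_{[0,r]}|w|\le h^{-\delta}\sqrt r\qquad\text{for all }r\in[h^{20},h^{-C-1}].$$

Let $\mathcal J$ be the Jacobian of the flow of $\Xi$. The Clark–Ocone formula gives $\vartheta^f_r=\Pi_rM_r$, where
$$M_r=\mathbb E_r[\mathcal J_T^\top\nabla f(\Xi_T)],\qquad\Pi_r=\operatorname{diag}(S_r)^{-1}\sigma(X_r)^{-\top}\Sigma(\Xi_r)^\top\mathcal J_r^{-\top}.$$
The Itô process $\Pi$ and its coefficients have all moments. Hence $\Pi\prec1$, and its oscillation within a step is $\prec\sqrt h$. Since $\mathcal J_T\prec1$, we also have $\sup_{[s,t]}|M|\prec A+h$.

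For $r\in[t_k,t_{k+1}]\subset[s,t]$, the first estimate in (A.1) gives
$$|\vartheta^f_r-\vartheta^f_{t_k}|^2\prec\langle M\rangle_{t_{k+1}}-\langle M\rangle_{t_k}+h(A+h)^2.$$
Integrating, summing over $k$ and using the second estimate in (A.1), we obtain
$$\langle\mathcal E^f\rangle_t-\langle\mathcal E^f\rangle_s\prec h(A+h)^2.$$
Also $\langle F\rangle_t-\langle F\rangle_s\prec(t-s)(A+h)^2$. One more application of (A.1) proves both claims. ∎

### A.2 Proof of Lemma 2.2

In case (S), the price of $g$ is a smooth function of $(t,x)$ with bounded derivatives up to time $T$. Its cash gamma is $\Gamma+O(T-t)$. Itô's formula gives
$$\Delta\mathcal G_k=h\gamma(X_{t_k})\zeta_k^0+\rho_k,\qquad\mathbb E_{t_k}\rho_k=0,\qquad\|\rho_k\|_{L^4}\le Ch\sqrt{T-t_k}.$$
Item 1 follows from Burkholder's inequality. Since $\gamma$ is Lipschitz, the same inequality shows that $\sup_r|D^h_r-\gamma(X_{t(0)})w^h_r|\to0$ in $L^2$.

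The variables $\zeta^0_k$ have conditional mean zero, conditional variance one and bounded conditional fourth moments. The martingale invariance principle, applied conditionally on $\mathcal F_{t(0)}$, shows that $w^h$ converges to a Brownian motion independent of the limit of $\Xi_{t(0)}$. That limit is $\Xi_T$, which proves item 2. ∎
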